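\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CN}{\mathcal{CN}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\He}{\mathsf{H}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bSig}{\boldsymbol{\Sigma}}
\newcommand{\bGam}{\boldsymbol{\Gamma}}
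\newcommand{\Rc}{R_{\rm cond}}
\newcommand{\Fc}{F_{\rm cond}}
\newcommand{\DT}{\Delta_{\rm TC}}

\title{The Cost of an Unknown Geometry State\\ in Gaussian-Mixture CSI Compression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Channel state information (CSI) in massive multiple-input multiple-output (MIMO) systems can be modeled as a Gaussian vector whose covariance depends on a latent geometry state. The rate--distortion (RD) function of this mixture exceeds the genie-aided RD function by at most the entropy of the state, and even by at most the information that the CSI carries about the state. These bounds can be infinite, and they can be large when the true excess is zero. In this paper, we bound the excess from both sides by one quantity. Let $J(\mu)$ be the information that the CSI would carry about the state if every covariance eigenvalue below the water level $\mu$ were raised to $\mu$. We prove that the excess $\Delta(\mu)$, measured at slope $-1/\mu$, satisfies $J(\mu)\le\Delta(\mu)\le 2J(\mu/2)$ for every mixing law, dimension, coherence length, and water level. This gives a necessary and sufficient condition for the genie-aided bound to be asymptotically tight. For finite mixtures, the converse determines the RD function at every distortion up to an error exponentially small in the coherence length. We also show that transform coding with a lossy state label has excess at most $2J(\mu/e)$, and that this factor $2$ is optimal. The latter bound rests on an entropy inequality for complex Gaussian mixtures, which we derive from the Calabi--Yau theorem.
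\end{abstract}

\section{Introduction}
A base station (BS) in a frequency-division duplex massive MIMO system learns the downlink channel through feedback from the user equipment (UE). The channel has $N$ complex entries, one for each pair of antenna and subcarrier. It is close to Gaussian while the propagation geometry stays fixed, but the geometry changes and the BS does not observe it.

Park, Park, Park, and Lee \cite{PPPL} model this situation by a finite Gaussian mixture whose state $C$ is held for $\tau$ snapshots. Their main result is
\begin{equation}\label{eq:old}
\Rc(D)\le R^\star(D)\le \Rc(D)+\frac{H(C)}{\tau N}.
\end{equation}
Here $R^\star$ is the RD function, and $\Rc$ is the reverse-waterfilling rate when both terminals know $C$. The upper bound is attained by Gaussian-mixture transform coding (GMTC), which sends $C$ losslessly. The lower bound charges nothing for the state, whereas the upper bound charges for all of it. The distance between them grows as the mixture is refined, and it is infinite when path angles are continuously distributed.

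Two questions follow: (i) how much of the state must an optimal code pay for, and (ii) can a transform code pay about that much? We answer both up to universal constant factors in the cost and in the water level.

\subsection{Related Work}
Bounds of the form \eqref{eq:old} also appear in \cite{Prism,Enttsel}, and \cite{Prism} notes that the gap vanishes when the number of states is subexponential in the dimension. A classical inequality of Gray \cite{Gray} replaces $H(C)$ by the mutual information $I(C;\bx)$ between the state and the source vector $\bx$.

The closest work is by Wang and G\"und\"uz \cite{WG}. For finite mixtures, they attain Gray's bound by sampling the label from its posterior. They show that it meets the Shannon lower bound when every eigenvalue of every component is above the water level, and they find the first-order behavior of $R^\star$ near zero rate. For vector mixtures with inactive modes, they leave the optimality of posterior sampling open \cite[Remark~4]{WG}. Multipath covariances typically have low rank, so inactive modes are the usual case for CSI. Moreover, for a single path with a continuously distributed angle, $\bx$ reveals the angle and $I(C;\bx)=\infty$.

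Describing a source model lossily and then coding with the described model is the two-stage principle of Chou, Effros, and Gray \cite{CEG}. For CSI, quantized eigenbasis feedback is analyzed in \cite{Basis} under a random vector quantization model. Comparing an RD function with the information across an additive noise channel is also classical \cite{ZF}, with a loss proportional to the dimension. In our comparison the noise depends on the state, and only the excess over $\Rc$ is compared. This removes the dependence on the dimension.

\subsection{Contributions}
Let $\Delta(\mu)$ be the vertical distance between the supporting lines of slope $-1/\mu$ to $R^\star$ and to $\Rc$, in nats per coherence interval. Let $J(\nu)$ be the value of $I(C;\bx)$ after all eigenvalues below $\nu$ are raised to $\nu$.

\begin{itemize}
\item \textbf{Two-sided RD bounds for every mixture:} Theorems~\ref{thm:conv} and~\ref{thm:ach} give
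\begin{equation}\label{eq:main}
J(\mu)\;\le\;\Delta(\mu)\;\le\;\frac{\mu}{\mu-\nu}\,J(\nu),\qquad 0\le\nu<\mu .
\end{equation}
The left side strengthens the converse in \eqref{eq:old}. On the right side, $\nu=0$ recovers the bound of \cite{Gray,WG}, and $\nu=\mu/2$ gives $2J(\mu/2)$, which is always finite. Some shift of the level is unavoidable (Proposition~\ref{prop:shift}).

\item \textbf{Sharp gap analysis:} We characterize the sequences of mixtures for which $R^\star-\Rc\to0$ (Corollary~\ref{cor:iff}). For finite mixtures, we identify the gap up to an exponentially small error (Corollary~\ref{cor:finite}) and settle the question of \cite{WG} (Corollary~\ref{cor:grm}).

\item \textbf{GMTC with a lossy label:} A label generated from the state alone, followed by ordinary transform coding, has excess at most $2J(\mu/e)\le2\Delta(\mu/e)$ (Theorem~\ref{thm:tc}). The constant $2$ cannot be lowered (Proposition~\ref{prop:two}).
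\end{itemize}

Rates are in nats. Scalar functions act on Hermitian matrices through their eigenvalues. In particular, $\bR\vee\nu$ and $\bR\wedge\nu$ replace each eigenvalue $\lambda$ by $\max\{\lambda,\nu\}$ and $\min\{\lambda,\nu\}$. We write $\rho(t)=t-1-\ln t\ge0$.

\section{Gaussian-Mixture CSI Model}

\subsection{Arbitrary Geometry Distribution}
The state $C$ takes values in a standard Borel space and may be discrete or continuous. It selects an $N\times N$ covariance $\bR_C\succeq\mathbf0$ with eigenvalues $\lambda_{C,1},\dots,\lambda_{C,N}$. We assume only that $P\triangleq\E\tr\bR_C/N<\infty$. Given $C$, the snapshots $\bh_1,\dots,\bh_\tau$ are independent $\CN(\mathbf0,\bR_C)$ vectors. Put
\[
\bx=(\bh_1,\dots,\bh_\tau)\in\C^n,\qquad n=\tau N,\qquad \bSig_C=\bI_\tau\otimes\bR_C .
\]
Different coherence intervals are independent and identically distributed. For finite $C$, this is the source of \cite[Theorem~3]{PPPL}, and $\tau=1$ is the memoryless mixture.

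\subsection{State Information above a Floor}
For $\nu\ge0$, let $\bh^\nu_1,\bh^\nu_2,\dots$ be independent $\CN(\mathbf0,\bR_C\vee\nu)$ vectors given $C$. We call this the \emph{floored mixture} and define
\begin{equation}
J_m(\nu)\triangleq I(C;\bh^\nu_1,\dots,\bh^\nu_m),\qquad J(\nu)\triangleq J_\tau(\nu),
\end{equation}
with $J_0=0$. No optimization is involved in $J$. We will use the standard inequality
\begin{equation}\label{eq:radius}
J(\nu)\le\E\,\KL\big(\CN(\mathbf0,\bSig_C\vee\nu)\,\|\,q\big)\quad\text{for every density }q .
\end{equation}
Clearly $J(0)=I(C;\bx)$ and $J(\nu)\le H(C)$. For $\nu>0$, the choice $q=\CN(\mathbf0,\nu\bI)$ gives $J(\nu)\le nP/\nu<\infty$.

\subsection{Entropy of Complex Gaussian Mixtures}
The usual bound $h(\bz)\ge h(\bz\mid C)$ involves the true covariance. The next lemma shows that the posterior mean of the covariance may be used instead. It is needed only for Theorem~\ref{thm:tc}. The device of pairing a positive matrix field with a Monge--Amp\`ere solution is borrowed from Serre \cite{Serre}, who uses the real equation.

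\begin{lemma}[Posterior-covariance entropy bound]\label{lem:ent}
Let $\bz\mid C\sim\CN(\mathbf0,\bA_C)$ in $\C^d$, where $\bA_C\succeq\nu\bI$ for some $\nu>0$ and $\E\tr\bA_C<\infty$. Put $\bGam=\E[\bA_C\mid\bz]$. Then $h(\bz)\ge\E\ln\det(\pi e\bGam)$. Equivalently,
\begin{equation}\label{eq:ent}
\E\ln\det\bGam-\E\ln\det\bA_C\le I(C;\bz).
\end{equation}
\end{lemma}

\begin{proof}
The hypotheses make all these quantities finite. View $\C^d$ as the affine chart of $\mathbb{CP}^d$, and let $p_0(\bz)=d!\,\pi^{-d}(1+\|\bz\|^2)^{-d-1}$ be the Fubini--Study probability density. Yau's theorem \cite{Yau}, applied to $\mathbb{CP}^d$, states the following. For each real $u\in C^\infty(\mathbb{CP}^d)$ with $\int e^up_0=1$, there is a real $\varphi\in C^\infty(\mathbb{CP}^d)$ such that the complex Hessian $\bH=[\partial^2\phi/\partial\bar z_j\partial z_k]$ of $\phi=\ln(1+\|\bz\|^2)+\varphi$ satisfies
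\begin{equation}\label{eq:yau}
\bH\succ\mathbf0,\qquad \det\bH=\frac{\pi^d}{d!}\,e^up_0\qquad\text{on }\C^d .
\end{equation}
The first and second derivatives of $\phi$ are bounded on $\C^d$. Indeed, $\varphi(\bz)$ is the value at $(1,\bz)$ of a smooth function on $\C^{d+1}\setminus\{\mathbf0\}$ that is homogeneous of degree zero.

Fix $\bA\succ\mathbf0$, let $\bw\sim\CN(\mathbf0,\bA)$, and put $m(t)=\E\phi(e^{t/2}\bw)$. The function $\zeta\mapsto\phi(\zeta\bw)$ is subharmonic on $\C$, so its circular means are convex in $\ln|\zeta|$. Since $\bw$ is circularly symmetric, $m$ is convex. Also $m(t)\le\ln(1+e^t\tr\bA)+\max\varphi$, which forces $m'(0)\le1$. Gaussian integration by parts gives $m'(0)=\E\tr(\bA\bH(\bw))$. Taking $\bA=\bA_C$ and averaging over $C$, we obtain
\[
\E\tr(\bGam\bH(\bz))=\E\tr(\bA_C\bH(\bz))\le1 .
\]
The matrix $\bGam\bH$ has positive eigenvalues, so $\ln\det(d\,\bGam\bH)\le d\tr(\bGam\bH)-d$. Taking expectations and using \eqref{eq:yau},
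\[
\E\ln\det\bGam+\E u(\bz)+\E\ln p_0(\bz)\le\ln\frac{d!}{(\pi d)^d}.
\]
Smooth functions are uniformly dense in $C(\mathbb{CP}^d)$. By the Donsker--Varadhan formula \cite{DE}, the supremum of $\E u(\bz)$ over the admissible $u$ is therefore $\KL(P_{\bz}\|p_0)=-h(\bz)-\E\ln p_0(\bz)$. Hence
\[
\E\ln\det(\pi e\bGam)-h(\bz)\le\ln\frac{d!\,e^d}{d^d}\le1+\tfrac12\ln d .
\]
Apply this to $k$ independent copies of $(C,\bz)$. The posterior mean covariance is block diagonal, so the left side is multiplied by $k$, while the right side becomes $1+\frac12\ln(kd)$. Dividing by $k$ and letting $k\to\infty$ proves the lemma.
\end{proof}

\section{CSI Compression Problem}

\subsection{RD Function and Its Supporting Lines}
For $D>0$ and $\mu>0$, define
\[
R^\star(D)=\frac1n\inf_{\E\|\bx-\by\|^2\le nD}I(\bx;\by),\qquad
F(\mu)=\inf_{P_{\by|\bx}}\Big\{I(\bx;\by)+\frac1\mu\E\|\bx-\by\|^2\Big\}.
\]
We use two standard representations \cite{Berger,Csiszar}:
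\begin{align}
R^\star(D)&=\sup_{\mu>0}\Big\{\frac{F(\mu)}n-\frac D\mu\Big\},\label{eq:legendre}\\
F(\mu)&=\inf_Q\E\Big[-\ln\int e^{-\|\bx-\by\|^2/\mu}\,Q(d\by)\Big],\label{eq:Q}
\end{align}
where $Q$ ranges over probability laws on $\C^n$.

\subsection{Overhead of the Unknown State}
When both terminals know $C$, reverse waterfilling with a common level is optimal \cite[Theorem~1]{PPPL}:
\[
D_\mu=\frac1N\E\sum_i\min\{\lambda_{C,i},\mu\},\qquad
\Rc(D_\mu)=\frac1N\E\sum_i\Big[\ln\frac{\lambda_{C,i}}\mu\Big]_+ .
\]
This holds for any mixing law, because the Lagrangian is minimized state by state. The map $\mu\mapsto D_\mu$ takes every value in $(0,P)$. On that interval, $\Rc$ is differentiable, with slope $-1/\mu$ at $D_\mu$.

Put $f(t)=t$ for $0\le t\le1$ and $f(t)=1+\ln t$ for $t>1$, so that
\begin{equation}\label{eq:f}
f(t)=1+\ln t+\rho(t)\mathbf 1\{t<1\},\qquad t>0 .
\end{equation}
The genie-aided Lagrangian is
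\begin{equation}\label{eq:Fc}
\Fc(\mu)\triangleq n\min_D\Big\{\Rc(D)+\frac D\mu\Big\}=\tau\,\E\tr f(\bR_C/\mu),
\end{equation}
and the minimum is attained at $D_\mu$. The \emph{overhead} is
\begin{equation}
\Delta(\mu)\triangleq F(\mu)-\Fc(\mu).
\end{equation}
By \eqref{eq:legendre}, knowing $\Delta$ is equivalent to knowing $R^\star$. Rescaling $\bx$ allows us to take $\mu=1$ in proofs.

\section{Gaussian-Mixture Transform Coding with a Lossy Label}
As in the achievability theorem of \cite{PPPL}, the UE knows $C$ and codes across many intervals. Instead of $C$, it describes a label $U$ drawn from a kernel $P_{U|C}$, at a cost of $I(C;U)$ nats per interval. The label selects a dictionary matrix $\bB_U\succeq\mu\bI$. Each snapshot is then quantized in the eigenbasis of $\bB_U$, using Gaussian codewords of covariance $\bB_U-\mu\bI$.

For this reproduction law, the expectation in \eqref{eq:Q} for one snapshot of covariance $\bR$ equals
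\[
\ell_\mu(\bR,\bB_U)\triangleq\ln\det(\bB_U/\mu)+\tr(\bB_U^{-1}\bR).
\]
The matched choice gives $\ell_\mu(\bR,\bR\vee\mu)=\tr f(\bR/\mu)$. We define the overhead of the architecture by
\begin{equation}\label{eq:DT}
\DT(\mu)\triangleq\inf_{P_{U|C},\ \bB_U\succeq\mu\bI}\big\{I(C;U)+\tau\,\E\,\ell_\mu(\bR_C,\bB_U)\big\}-\Fc(\mu).
\end{equation}
The choice $U=C$ is the GMTC of \cite{PPPL}, with overhead $H(C)$. A constant $U$ is single-covariance transform coding.

\begin{lemma}[Two-stage bound, cf.\ \cite{Gray}]\label{lem:two}
If $U$ and $\bx$ are independent given $C$, then $F(\mu)\le I(\bx;U)+\tau\E\,\ell_\mu(\bR_C,\bB_U)$. In particular, $\Delta(\mu)\le\DT(\mu)$ and $\Delta(\mu)\le I(C;\bx)$.
\end{lemma}

\begin{proof}
Let $q_U$ be the density of $\CN(\mathbf0,\bI_\tau\otimes\bB_U)$, and let $q=\E q_U$. In \eqref{eq:Q}, take $Q$ to be the average of the laws $\CN(\mathbf0,\bI_\tau\otimes(\bB_U-\mu\bI))$. Then
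\begin{equation}\label{eq:gmi}
F(\mu)\le\E\big[-\ln\big((\pi\mu)^nq(\bx)\big)\big]=\tau\E\,\ell_\mu(\bR_C,\bB_U)+\E\ln\frac{q_U(\bx)}{q(\bx)} .
\end{equation}
The ratio $q_U(\bx)/q(\bx)$ has mean one under $P_U\times P_{\bx}$. The last term is thus at most $I(\bx;U)$, by the Donsker--Varadhan inequality. The two consequences follow from $I(\bx;U)\le I(C;U)$ and from the choice $U=C$, $\bB_U=\bR_C\vee\mu$.
\end{proof}

\section{Rate-Distortion Bounds}

\subsection{Single-State Gaussian with an Arbitrary Codebook}
By \eqref{eq:Q}, one reproduction law $Q$ must serve all states. We therefore study the loss that a single Gaussian source suffers from an arbitrary $Q$. For $\bSig\succeq\mathbf0$ with eigenvalues $\lambda_i$, and $\bx\sim\CN(\mathbf0,\bSig)$, define
\[
L(\bSig,Q)\triangleq\E\Big[-\ln\int e^{-\|\bx-\by\|^2}Q(d\by)\Big]-\tr f(\bSig).
\]
Then
\begin{equation}\label{eq:DL}
\Delta(1)=\inf_Q\E\,L(\bSig_C,Q).
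\end{equation}
Raising inactive eigenvalues can only reduce this loss. The key point is that it cannot reduce the loss by much.

\begin{lemma}[Effect of a floor]\label{lem:floor}
For every $\bSig\succeq\mathbf0$, every $Q$, and $0\le\nu\le1$,
\begin{equation}\label{eq:floor}
(1-\nu)\,L(\bSig,Q)\le L(\bSig\vee\nu,Q)\le L(\bSig,Q).
\end{equation}
If $\bSig\succ\mathbf0$ and $q$ is the density of $Q*\CN(\mathbf0,\bI)$, then
\begin{equation}\label{eq:LKL}
L(\bSig,Q)=\KL\big(\CN(\mathbf0,\bSig)\,\|\,q\big)-\sum_{\lambda_i<1}\rho(\lambda_i).
\end{equation}
\end{lemma}

\begin{proof}
The integral in the definition of $L$ is $\pi^nq(\bx)$. Hence \eqref{eq:LKL} follows from $h(\bx)=\ln\det(\pi e\bSig)$ and \eqref{eq:f}.

For \eqref{eq:floor}, put
\[
\psi(\bx)=\ln\int e^{2\Re(\by^\He\bx)-\|\by\|^2}Q(d\by),\qquad
g=\tr\bSig-\tr f(\bSig)=\sum_{\lambda_i>1}\rho(\lambda_i).
\]
The function $\psi$ is finite, convex, and at most $\|\bx\|^2$, so it is integrable under every Gaussian law. The number $g$ is the same for $\bSig$ and for $\bSig\vee\nu$. Let $\bw\sim\CN(\mathbf0,[\nu\bI-\bSig]_+)$ be independent of $\bx$. Then
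\[
L(\bSig,Q)=g-\E\psi(\bx),\qquad L(\bSig\vee\nu,Q)=g-\E\psi(\bx+\bw).
\]
Convexity of $\psi$ gives the right inequality in \eqref{eq:floor}.

For the left inequality, let $\bS=[\bI-\bSig]_+$ and
\[
\Lambda(t)=\E\ln\int e^{2\Re(\by^\He\bx)-\|\by\|^2+t\,\by^\He\bS\by}\,Q(d\by),\qquad 0\le t\le1 .
\]
This function is convex by H\"older's inequality, and $\Lambda(t)\ge\Lambda(0)=\E\psi(\bx)$. Since $[\nu\bI-\bSig]_+\preceq\nu\bS$, we have $\E e^{2\Re(\by^\He\bw)}\le e^{\nu\by^\He\bS\by}$. Moving the expectation over $\bw$ inside the logarithm gives
\begin{equation}\label{eq:Lnu}
\E\psi(\bx+\bw)\le\Lambda(\nu).
\end{equation}

Next we bound $\Lambda(1)$. In the eigenbasis of $\bSig$, let
\[
r(\bx)=\prod_{\lambda_i>1}\lambda_i\,e^{-(1-1/\lambda_i)|x_i|^2}.
\]
This is the density of $\CN(\mathbf0,\bSig\wedge1)$ with respect to $\CN(\mathbf0,\bSig)$, and $\E\ln r(\bx)=-g$. Jensen's inequality and the identity $(\bSig\wedge1)+\bS=\bI$ yield
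\begin{align*}
\Lambda(1)-g&\le\ln\int\E\big[r(\bx)e^{2\Re(\by^\He\bx)}\big]\,e^{-\|\by\|^2+\by^\He\bS\by}\,Q(d\by)\\
&=\ln\int e^{\by^\He((\bSig\wedge1)+\bS-\bI)\by}\,Q(d\by)=0 .
\end{align*}
By convexity, $\Lambda(\nu)\le(1-\nu)\Lambda(0)+\nu g$. With \eqref{eq:Lnu}, this gives $g-\E\psi(\bx+\bw)\ge(1-\nu)(g-\E\psi(\bx))$.
\end{proof}

\subsection{Converse Lower Bound}

\begin{theorem}[Floored-information converse]\label{thm:conv}
For every mixture and every $\mu>0$, we have $\Delta(\mu)\ge J(\mu)$. Consequently,
\begin{equation}\label{eq:conv}
R^\star(D_\mu)\ge\Rc(D_\mu)+\frac{J(\mu)}{\tau N}.
\end{equation}
More generally, for $0<\nu\le\mu$,
\begin{equation}\label{eq:convgen}
\Delta(\mu)\ge J(\nu)-\tau\,\E\sum_{i:\lambda_{C,i}<\mu}\rho\Big(\frac{\lambda_{C,i}\vee\nu}{\mu}\Big).
\end{equation}
\end{theorem}

\begin{proof}
Let $\mu=1$ and fix $Q$. By \eqref{eq:floor} and \eqref{eq:LKL},
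\[
L(\bSig_C,Q)\ge\KL\big(\CN(\mathbf0,\bSig_C\vee\nu)\,\|\,q\big)-\tau\sum_{i:\lambda_{C,i}<1}\rho(\lambda_{C,i}\vee\nu).
\]
Average over $C$ and apply \eqref{eq:radius} and \eqref{eq:DL} to obtain \eqref{eq:convgen}. The sum vanishes at $\nu=\mu$. Finally, \eqref{eq:legendre} and \eqref{eq:Fc} give $R^\star(D_\mu)\ge F(\mu)/n-D_\mu/\mu=\Rc(D_\mu)+\Delta(\mu)/n$.
\end{proof}

\noindent{\bf Remark 1 (Earlier converses):}
The bound \eqref{eq:conv} is strictly larger than the genie-aided bound unless $\bR_C\vee\mu$ is almost surely constant. When $\nu$ lies below all eigenvalues, \eqref{eq:convgen} reads $F(\mu)\ge h(\bx)-n\ln(\pi\mu)$, which is the Shannon lower bound used in \cite{WG}.

\subsection{Achievability Upper Bound}

\begin{theorem}[Floored-information achievability]\label{thm:ach}
For every mixture and $0\le\nu<\mu$, we have $\Delta(\mu)\le\frac{\mu}{\mu-\nu}J(\nu)$. Consequently, for $0\le\nu<D$,
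\begin{equation}\label{eq:ach}
R^\star(D)\le\Rc(D)+\frac{D}{D-\nu}\cdot\frac{J(\nu)}{\tau N}.
\end{equation}
\end{theorem}

\begin{proof}
Let $\mu=1$. By \eqref{eq:DL} and \eqref{eq:floor},
\[
(1-\nu)\Delta(1)\le\inf_Q\E\,L(\bSig_C\vee\nu,Q).
\]
The right side is the overhead of the floored mixture. Lemma~\ref{lem:two}, applied to that mixture, bounds it by $J(\nu)$.

For \eqref{eq:ach}, first let $\mu<D$. Replacing $Q$ by $Q*\CN(\mathbf0,(D-\mu)\bI)$ in \eqref{eq:Q} shows that $F(\mu)\le F(D)+n\ln(D/\mu)$. Since $\ln t-t\le-1$, it follows that $F(\mu)/n-D/\mu\le F(D)/n-1$. The supremum in \eqref{eq:legendre} may thus be restricted to $\mu\ge D$. For such $\mu$, \eqref{eq:Fc} gives
\[
\frac{F(\mu)}n-\frac D\mu\le\Rc(D)+\frac{\Delta(\mu)}n\le\Rc(D)+\frac{D}{D-\nu}\cdot\frac{J(\nu)}n .\qedhere
\]
\end{proof}

\subsection{Lossy-Label GMTC Upper Bound}
Theorem~\ref{thm:ach} allows arbitrary codes. We now obtain a similar guarantee for transform codes whose label depends on the state alone. The label is a batch of synthetic snapshots drawn from the floored mixture.

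\begin{theorem}[Factor-two optimality of GMTC]\label{thm:tc}
For every mixture, $\mu>0$, $0<s\le1$, and integer $m\ge1$,
\begin{equation}\label{eq:tcgen}
\DT(\mu)\le\frac{J_m(e^{-s}\mu)}{1-(1+s/\tau)^{-m}} .
\end{equation}
In particular,
\begin{equation}\label{eq:tc}
\Delta(\mu)\le\DT(\mu)\le2J(\mu/e)\le2\Delta(\mu/e).
\end{equation}
\end{theorem}

\begin{proof}
Let $\mu=1$ and $\nu=e^{-s}$. We first show that, for $\lambda\ge0$ and $b>0$,
\begin{equation}\label{eq:scalar}
\delta(\lambda,b)\triangleq\ln(b\vee1)+\frac{\lambda}{b\vee1}-f(\lambda)\le\frac1s\,\rho\Big(\frac{\lambda\vee\nu}{b}\Big).
\end{equation}
There are three cases.
\begin{itemize}
\item If $b<1$, then $\delta=0$ for $\lambda\le1$, and $\delta=\rho(\lambda)\le\rho(\lambda/b)$ for $\lambda>1$.
\item If $b\ge1$ and $\lambda\ge\nu$, then $\delta\le\rho(\lambda/b)$ by \eqref{eq:f}.
\item If $b=e^t\ge1$ and $\lambda<\nu$, then $\delta\le t$. Also $\rho(\nu/b)=e^{-s-t}-1+s+t\ge st$, because $e^{-s}e^{-t}\ge(1-s)(1-t)$.
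\end{itemize}

Fix $k\ge1$ and choose
\[
U=(\bh_1^\nu,\dots,\bh_k^\nu),\qquad \bGam=\E[\bR_C\vee\nu\mid U],\qquad \bB_U=\bGam\vee1 .
\]
Let $(\lambda_i,\mathbf u_i)$ and $(b_j,\mathbf v_j)$ be orthonormal eigenpairs of $\bR_C$ and $\bGam$. The matrix $w_{ij}=|\mathbf u_i^\He\mathbf v_j|^2$ is doubly stochastic. Hence \eqref{eq:scalar} gives
\begin{align*}
\ell_1(\bR_C,\bB_U)-\tr f(\bR_C)&=\sum_{i,j}w_{ij}\,\delta(\lambda_i,b_j)\\
&\le\frac1s\Big[\tr\big(\bGam^{-1}(\bR_C\vee\nu)\big)-N+\ln\det\bGam-\ln\det(\bR_C\vee\nu)\Big].
\end{align*}
The trace has mean $N$. Now apply Lemma~\ref{lem:ent} with $\bz=\bh_k^\nu$, conditionally on $\bh_1^\nu,\dots,\bh_{k-1}^\nu$. It bounds the mean of the difference of log-determinants by
\[
I(C;\bh_k^\nu\mid\bh_1^\nu,\dots,\bh_{k-1}^\nu)=J_k-J_{k-1},
\]
where $J_k=J_k(\nu)$. Since $I(C;U)=J_k$, we obtain $\DT\le J_k+(\tau/s)(J_k-J_{k-1})<\infty$. Equivalently,
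\[
\DT-J_k\le(1+s/\tau)^{-1}(\DT-J_{k-1}).
\]
Iterating from $J_0=0$ proves \eqref{eq:tcgen}. For \eqref{eq:tc}, take $s=1$ and $m=\tau$, and use $(1+1/\tau)^\tau\ge2$, Lemma~\ref{lem:two}, and Theorem~\ref{thm:conv}.
\end{proof}

\subsection{Gap Analysis}
In \cite{PPPL,Prism}, the gap is shown to vanish when $H(C)=o(n)$. The following condition is both necessary and sufficient.

\begin{corollary}[Vanishing gap]\label{cor:iff}
For any sequence of mixtures, with arbitrary $N$, $\tau$, and mixing laws, the following are equivalent:
\begin{enumerate}
\item[(i)] $R^\star(D)-\Rc(D)\to0$ for every $D>0$;
\item[(ii)] $J(\nu)/(\tau N)\to0$ for every $\nu>0$;
\item[(iii)] $\DT(\mu)/(\tau N)\to0$ for every $\mu>0$.
\end{enumerate}
\end{corollary}

\begin{proof}
Statements (ii) and (iii) are equivalent because $J(\mu)\le\DT(\mu)\le2J(\mu/e)$. Statement (ii) implies (i) by \eqref{eq:ach} with $\nu=D/2$. Assume (i), and fix $\mu,\varepsilon>0$. Let $D'$ be the least positive multiple of $\varepsilon$ with $D'\ge D_\mu$. Since $D_\mu\le\mu$, the number $D'$ takes finitely many values along the sequence. By Theorem~\ref{thm:conv},
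\[
\frac{J(\mu)}n\le R^\star(D')+\frac{D'}\mu-\Rc(D_\mu)-\frac{D_\mu}\mu\le R^\star(D')-\Rc(D')+\frac\varepsilon\mu .
\]
Take the limit superior and let $\varepsilon\to0$.
\end{proof}

For a finite mixture, an optimal code pays for the entropy of the part of the covariance above the water level.

\begin{corollary}[RD function of a finite mixture]\label{cor:finite}
Let $\bA=\bR_C\vee\mu$ take finitely many distinct values $\bA_a$, with probabilities $p_a$. For $a\ne b$, put
\[
\beta_{ab}=\ln\det\frac{\bA_a+\bA_b}2-\frac12\ln\det(\bA_a\bA_b)>0 .
\]
Then, for every $\tau$ and $N$,
\begin{equation}
0\le\Rc(D_\mu)+\frac{H(\bA)}{\tau N}-R^\star(D_\mu)\le\frac1{\tau N}\sum_{a\ne b}\sqrt{p_ap_b}\;e^{-\tau\beta_{ab}} .
\end{equation}
\end{corollary}

\begin{proof}
The matrix $\bA$ determines the eigenvalues of $\bR_C$ above $\mu$ and their eigenspaces. It therefore determines both the reverse-waterfilling test channel and the law of the coordinates on which that channel acts. This channel has distortion $D_\mu$, and $I(\bx;\by)\le H(\bA)+I(\bx;\by\mid\bA)=H(\bA)+n\Rc(D_\mu)$. This proves the left inequality.

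For the right inequality, we combine \eqref{eq:conv} with a standard overlap estimate; see \cite{KT,Lee} for bounds of this kind. Let $q_a$ be the density of $\CN(\mathbf0,\bI_\tau\otimes\bA_a)$. Using $\ln(1+t)\le\sqrt t$ and subadditivity of the square root,
\[
H(\bA)-J(\mu)=\sum_a\int p_aq_a\ln\Big(1+\sum_{b\ne a}\frac{p_bq_b}{p_aq_a}\Big)\le\sum_{a\ne b}\sqrt{p_ap_b}\int\sqrt{q_aq_b}.
\]
The last integral equals $e^{-\tau\beta_{ab}}$, and $\beta_{ab}>0$ by strict concavity of $\ln\det$.
\end{proof}

\begin{corollary}[Optimality of posterior label sampling]\label{cor:grm}
Consider a finite mixture with positive weights and all $\bR_c\succ\mathbf0$, and let $D=D_\mu<P$. Then $R^\star(D)=\Rc(D)+I(C;\bx)/n$ if and only if $\bR_c\wedge\mu$ does not depend on $c$.
\end{corollary}

\begin{proof}
Suppose that $\bR_c\wedge\mu$ does not depend on $c$. The eigenvalues below $\mu$ and their eigenspaces are then common to all states. Before and after flooring, the corresponding coordinates are independent of the pair formed by $C$ and the other coordinates. Hence $J(\mu)=J(0)$, and \eqref{eq:conv} meets \eqref{eq:ach} with $\nu=0$.

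Conversely, suppose that equality holds. The convex function $R^\star$ lies below $\Rc+I(C;\bx)/n$ and touches it at $D$. Its supporting line at $D$ therefore has slope $-1/\mu$, so $\Delta(\mu)=I(C;\bx)$. Let $q_c$ and $\bar q_c$ be the densities of $\CN(\mathbf0,\bSig_c)$ and $\CN(\mathbf0,\bSig_c\vee\mu)$. Let $q,\bar q$ be their mixtures, and let $P_{C|\bx},\bar P_{C|\bx}$ be the two posteriors. By \eqref{eq:gmi} with $U=C$,
\[
\Delta(\mu)\le\E\ln\frac{\bar q_C(\bx)}{\bar q(\bx)}=I(C;\bx)-\E\,\KL(P_{C|\bx}\|\bar P_{C|\bx}).
\]
The posteriors must agree almost everywhere, so $q_c/\bar q_c=q/\bar q$ for every $c$. Comparing exponents shows that $\bR_c^{-1}-(\bR_c\vee\mu)^{-1}=(\bR_c\wedge\mu)^{-1}-\bI/\mu$ does not depend on $c$.
\end{proof}

\noindent{\bf Remark 2 (Real mixtures and nonzero means):}
Lemma~\ref{lem:floor} holds for every $Q$, so a component mean $\mathbf m_c$ is absorbed by translating $Q$. For real vectors, the same proof applies with all exponents halved. Thus Theorems~\ref{thm:conv} and~\ref{thm:ach} also cover the real mixtures of \cite{Prism,WG}, where the floored mixture keeps the means and the Lagrangian uses $\|\bx-\by\|^2/(2\mu)$. In Corollary~\ref{cor:grm}, the linear terms of the exponents add the condition that $[\mu\bI-\bR_c]_+\mathbf m_c$ does not depend on $c$. This answers the question in \cite[Remark~4]{WG}. Lemma~\ref{lem:ent} and Theorem~\ref{thm:tc} use the complex structure, and we do not claim them for real mixtures.

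\section{Tightness Results}
Both examples in this section have $\tau=1$.

\subsection{Two Nearly Aligned Paths}
The factor $\mu/(\mu-\nu)$ in \eqref{eq:main} diverges as $\nu\uparrow\mu$. It has the correct order.

\begin{proposition}[The level shift is necessary]\label{prop:shift}
For $\mu/2<\nu<\mu$, the supremum of $\Delta(\mu)/J(\nu)$ over two-state mixtures in $\C^2$ is at least $\frac{\mu}{4(\mu-\nu)}$. The supremum of $\Delta(\mu)/J(\mu)$ is infinite.
\end{proposition}

\begin{proof}
Let $\mu=1$ and $\bx=g\,(\cos\theta,\,C\sin\theta)$, where $C$ is a uniform sign and $g\sim\CN(0,\lambda)$ is independent of $C$, with $\lambda>1$. Every test channel satisfies $I(\bx;\by)\ge I(x_1;y_1)+I(x_2;y_2\mid x_1)$. Given $x_1$, the variable $x_2$ is uniform on $\{a,-a\}$, where $a=g\sin\theta$. By \eqref{eq:Q} and Jensen's inequality, the Lagrangian of this binary source is at least
\[
|a|^2-\sup_y\ln\big(e^{-|y|^2}\cosh(2|a||y|)\big).
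\]
This equals $|a|^2$ when $|a|^2\le1/2$, because $\cosh t\le e^{t^2/2}$. As $\theta\to0$, we get
\[
\Delta(1)\ge f(\lambda\cos^2\theta)-f(\lambda)+\E\big[|a|^2\mathbf 1\{|a|^2\le\tfrac12\}\big]=(\lambda-1+o(1))\,\theta^2 .
\]
For $0<\nu\le1$, inequality \eqref{eq:radius} with $q=\CN(\mathbf0,\operatorname{diag}(\lambda,\nu))$ gives $J(\nu)\le\theta^2(\lambda-\nu)^2/(\lambda\nu)$. The supremum of the ratio is thus at least $\nu\lambda(\lambda-1)/(\lambda-\nu)^2$. Take $\lambda=\nu/(2\nu-1)$ for the first claim. Take $\nu=1$ and $\lambda\downarrow1$ for the second.
\end{proof}

\subsection{A Worst Case for State Labels}
The next example uses the wedge-product matrices with which Derksen and Makam \cite{DM} separate commutative from non-commutative rank.

\begin{proposition}[The factor two is optimal]\label{prop:two}
For every $\varepsilon>0$, there are a mixture and a level $\mu$ such that $0<I(C;\bx)<\infty$ and $\DT(\mu)\ge(2-\varepsilon)I(C;\bx)$. Since $J(\nu)\le\Delta(\nu)\le I(C;\bx)$ for all $\nu>0$, the constant $2$ in \eqref{eq:tc} cannot be reduced, whatever level replaces $\mu/e$.
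\end{proposition}

\begin{proof}
Let $d=2p+1$, $k=\binom{2p+1}p$, and $r=\binom{2p}p$. For $\ba\in\C^d$, let $\bM(\ba)=\sum_ia_i\bM_i$ be the $k\times k$ matrix of exterior multiplication by $\ba$, from $\bigwedge^p\C^d$ to $\bigwedge^{p+1}\C^d$. For $\ba\ne\mathbf0$, it has $r$ nonzero singular values, all equal to $\|\ba\|$. Counting indices in the standard bases gives
\begin{equation}\label{eq:ds}
\sum_i\bM_i^\He\bM_i=(p+1)\bI,\qquad \sum_i\bM_i\bM_i^\He=(p+1)\bI .
\end{equation}
Let $\ba,\bc,\bz$ be independent standard complex Gaussian vectors. Take the state $C=\bc$ and the source
\[
\bx=(\ba,\ \sigma\bM(\ba)\bc+\bz)\in\C^N,\qquad N=d+k .
\]
Given $\bc$, this is a unit-triangular linear image of $(\ba,\bz)$. It is therefore proper Gaussian with $\det\bR_C=1$. Moreover,
\begin{equation}\label{eq:Ikos}
0<I(C;\bx)=r\,\E\ln(1+\sigma^2\|\ba\|^2)\le r\ln(1+\sigma^2d).
\end{equation}

Fix a label $U$ with $I(C;U)<\infty$, and let $\bV$ be the conditional covariance of $\bc$ given $U$. The Gaussian maximum-entropy bound gives $I(C;U)\ge-\E\ln\det\bV$. Subtracting $\sigma\bM(\ba)\E[\bc\mid U]$ from the second block of $\bx$ is a unit-triangular map that decorrelates the two blocks given $U$. Hence
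\[
\det\E[\bR_C\mid U]=\det\Big(\bI+\sigma^2\sum_i\bM_i\bV\bM_i^\He\Big)\ge\sigma^{2k}\det\bV .
\]
For the last step, \eqref{eq:ds} shows that the eigenvalues of $(p+1)^{-1}\sum_i\bM_i\bV\bM_i^\He$ are a doubly stochastic image of those of $\bV$. Their product is then at least $\det\bV$.

The function $\ell_\mu(\bR,\bB)$ is affine in $\bR$ and is at least $N+\ln\det(\bR/\mu)$. Every choice in \eqref{eq:DT} therefore satisfies
\[
I(C;U)+\E\,\ell_\mu(\bR_C,\bB_U)\ge N-N\ln\mu+k\ln\sigma^2 .
\]
By \eqref{eq:f}, $\Fc(\mu)=N-N\ln\mu+\E\sum_{\lambda_{C,i}<\mu}\rho(\lambda_{C,i}/\mu)$. For $\mu\le1$, the sum is at most $\sum_i[-\ln\lambda_{C,i}]_+=\sum_i[\ln\lambda_{C,i}]_+\le\tr\bR_C$. Its mean thus tends to zero as $\mu\to0$, by dominated convergence. We conclude that $\liminf_{\mu\to0}\DT(\mu)\ge k\ln\sigma^2$. Compare this with \eqref{eq:Ikos}, and note that $k/r=(2p+1)/(p+1)$. Choosing $p$ large, then $\sigma$ large, and then $\mu$ small proves the claim.
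\end{proof}

\section{Conclusion}
We showed that the feedback cost of an unknown geometry is governed by the information that the floored mixture carries about the state. This quantity bounds the overhead from both sides, with constants that do not depend on the dimension, the number of states, the coherence length, or the eigenvalue spread. For finite mixtures, it yields the RD function up to an exponentially small error. GMTC with a lossy label comes within a factor of two of the optimal overhead at a shifted water level, and no smaller factor is possible.

The exact RD function of a general mixture at finite $\tau$ remains unknown. Theorem~\ref{thm:ach} and Proposition~\ref{prop:shift} also leave a factor of four in the best constant. In particular, we do not know whether $\Delta(\mu)\le J(\mu/4)$ always holds. Finally, the labels used in Theorem~\ref{thm:tc} are information-theoretic, and an efficient construction of the corresponding dictionaries is open.

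\end{document}
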